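\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\keywords{partial differential equations, periodic coefficients, behaviours, autonomy, null solutions, elliptic operators}
\subjclass[2020]{Primary 35A02; Secondary 35P05, 93B05, 93C20}

\title[Autonomy of systems with periodic coefficients]{Sharp dimension thresholds for the spectral test of autonomy of spatially elliptic systems with periodic coefficients}
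\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the spatially periodic distributional solutions of
$$
E(x)\frac{\partial w}{\partial t}=P\left(x,\frac{\partial}{\partial x}\right)w,\qquad x\in\mR^d,
$$
where the matrix coefficients are smooth and periodic, and $P$ is elliptic of order $m\geq 2$. For constant coefficients, a theorem of Sasane says that the past of a solution determines its future exactly when some complex number is not an eigenvalue of the system. We show that for periodic coefficients this test is always sufficient if and only if $d\leq m$, and always necessary if and only if $d<m$. The main construction gives, for all $d>m\geq 2$, a square elliptic system $P$ with real analytic coefficients and empty spectrum for which $\partial_tw=Pw$ has a nonzero smooth periodic solution that vanishes for $t\leq0$. This includes second order systems on the three-dimensional torus.
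\end{abstract}

\maketitle

\section{Introduction}

Fix a set $\mA$ of $d$ linearly independent vectors in $\mR^d$, and consider a system
\begin{equation}\label{eq_system}
E(x)\frac{\partial w}{\partial t}=Pw,\qquad P=\sum_{|\alpha|\leq m}P_\alpha(x)\partial_x^\alpha ,
\end{equation}
in which $m\geq1$, and $E$ and the $P_\alpha$ are smooth complex $p\times q$ matrix functions having the vectors of $\mA$ as periods. We call the system {\em elliptic of order $m$} if the matrix $\sum_{|\alpha|=m}P_\alpha(x)\xi^\alpha$ is injective for all $x$ and all $\xi\in\mR^d\setminus\{0\}$. No rank condition is imposed on $E$. The {\em behaviour} $\fB$ of \eqref{eq_system} is the set of its distributional solutions on $\mR^{d+1}$ that are $\mA$-periodic in $x$.

Sasane \cite{Sas} characterized autonomy of such behaviours when the coefficients are constant. The space of periodic distributions is equally natural for periodic coefficients, and our aim is to find out how far the characterization extends to them. The answer depends on how the dimension $d$ compares with the order $m$. Theorem~\ref{thm_positive} gives the range in which the characterization survives. Our main result, Theorem~\ref{thm_examples}, shows that for $m\geq2$ this range cannot be enlarged.

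\subsection{Autonomy}

\begin{definition}
A {\em null solution} is an $\mA$-periodic distributional solution that vanishes for $t<0$. The behaviour is {\em autonomous} if every null solution on $\mR^{d+1}$ is zero. It is {\em locally autonomous} if, for each $T>0$, every null solution on $\mR^d\times(-\infty,T)$ is zero. A number $\lambda\in\mC$ is an {\em eigenvalue} if $Pv=\lambda Ev$ for some nonzero $\mA$-periodic distribution $v$, that is, if $\fB$ contains a nonzero trajectory $e^{\lambda t}v(x)$.
\end{definition}

We compare the following three statements.
\begin{enumerate}
\item[(1)] $\fB$ is autonomous.
\item[(1$'$)] $\fB$ is locally autonomous.
\item[(2)] Some $\lambda\in\mC$ is not an eigenvalue.
\end{enumerate}
Clearly (1$'$) implies (1). The next result is \cite[Theorem~1.3]{Sas}; see also \cite{Sas2}, which treats spatially tempered solutions of constant coefficient equations.

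\begin{proposition}\label{prop_Sas}
For a system $M(\partial_x,\partial_t)w=0$ with constant coefficients, {\rm(1)} and {\rm(2)} are equivalent.
\end{proposition}

In \cite{Sas} the criterion is that, at each point $\mathbf v$ of the dual lattice, $M(2\pi i\mathbf v,\lambda)$ has full column rank for some $\lambda$. If this holds, then each $\mathbf v$ contributes finitely many eigenvalues, and if it fails, then every $\lambda$ is an eigenvalue. So (2) is the rank test of \cite{Sas}, written in a form that makes sense for variable coefficients.

\begin{theorem}\label{thm_positive}
Let \eqref{eq_system} be elliptic of order $m$.
\begin{enumerate}
\item[(a)] If $d<m$, then {\rm(1)}, {\rm(1$'$)} and {\rm(2)} are equivalent.
\item[(b)] If $d=m$, then {\rm(2)} implies {\rm(1)}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_examples}
Let $2\leq m\leq d$, and let $\mA$ be arbitrary. There are square elliptic systems $P_1$, $P_2$ of order $m$, with real analytic $\mA$-periodic coefficients, that have the following properties.
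\begin{enumerate}
\item[(a)] The equation $\partial_tw=P_1w$ has no eigenvalue, and the spectrum of $P_1$ in $L^2$ of the torus is empty. Nevertheless it has a nonzero smooth null solution on $\mR^d\times(-\infty,T_*)$ for some $T_*>0$. If $d>m$, then one can take $T_*=+\infty$, and the behaviour is neither autonomous nor controllable.
\item[(b)] Every complex number is an eigenvalue of $\partial_tw=P_2w$. Nevertheless its behaviour is locally autonomous.
\end{enumerate}
\end{theorem}

For $m\geq2$, the table records whether an implication holds for all elliptic systems of order $m$.
$$
\begin{array}{c|ccc}
 & d<m & d=m & d>m\\ \hline
(2)\Rightarrow(1) & \text{yes} & \text{yes} & \text{no}\\
(2)\Rightarrow(1') & \text{yes} & \text{no} & \text{no}\\
(1)\Rightarrow(2) & \text{yes} & \text{no} & \text{no}
\end{array}
$$

\begin{remark}
In \cite[Remark~1.4]{Sas}, Proposition~\ref{prop_Sas} is interpreted as a form of Holmgren's uniqueness theorem. Holmgren's theorem allows analytic coefficients, and so one may hope that its periodic form does too. Theorem~\ref{thm_examples}(a) shows that it does not, even for elliptic systems that are solved for $\partial_tw$ and have no exponential solutions at all. The restriction $m\geq2$ there is needed: if $m=1$, $E=I$ and the coefficients are analytic, then the hyperplanes $t=\text{const}$ are noncharacteristic and Holmgren's theorem gives local autonomy.
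\end{remark}

\subsection{Controllability}

The behaviour is {\em controllable} if any $w_1,w_2\in\fB$ can be joined: there are $T\geq0$ and $w\in\fB$ with $w=w_1$ for $t<0$ and $w=w_2$ for $t>T$. The test for controllability in \cite[Theorem~1.6]{Sas} asks that the rank should not drop at any $\lambda$. The operator $P_1-\lambda$ is invertible for every $\lambda$, so for $d>m\geq2$ the periodic coefficient analogue of this test does not imply controllability.

\subsection{Earlier work}

The methods behind Theorem~\ref{thm_positive} are classical. Lyubich \cite{Lyu} proved uniqueness for an abstract Cauchy problem whose resolvent grows at most exponentially along the positive axis; see also \cite[\S4.1]{Paz}. We combine his argument with Carleman's determinant bound \cite{GK}. The passage from a holomorphic family of eigenvectors to a null solution goes back to Tychonoff \cite{Tyc} and Hille \cite[Chapter~XXIII]{HP}.

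Elliptic operators on closed manifolds whose spectrum is empty, or is the whole plane, were found by Seeley \cite{See}. Agranovich and Markus \cite{AM} give further examples of spectral pathology. What Theorem~\ref{thm_examples} adds is that the Cauchy problem can do the opposite of what the spectrum predicts. We know of no earlier elliptic differential operator on a closed manifold that has a nonempty resolvent set and a nonzero null solution.

The construction borrows four known ideas. Removing a spectrum by a rank one perturbation, through the partial fraction expansion of the reciprocal of an entire function, is the subject of Baranov and Yakubovich \cite{BY}. Exponential series that sum to zero were studied by Leont'ev \cite{Leo}. We diagonalize a perturbed operator by Friedrichs' method \cite{Fri}. Finally, multiplication by $\exp(\mu e^{ix})$ is the mechanism of Seeley's example. The main difficulty is that rank one perturbations are not local, while we need a differential operator and cannot afford an additional space variable.

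\subsection{Conventions}\label{sub_conv}

After a linear change of $x$, we work on $\mT^d=\mR^d/(2\pi\mZ)^d$. We write $D_j=-i\partial/\partial x_j$, and identify a distribution $u=\sum_{n\in\mZ^d}u_ne^{in\cdot x}$ with the sequence $(u_n)$. The Sobolev spaces on $\mT^d$, scalar or vector valued, are denoted by $H^s$. The letter $C$ stands for positive constants that may change from line to line.

An elliptic $P$ has a left parametrix. Thus $Pv\in H^s$ implies $v\in H^{s+m}$, and $P:H^m\to L^2$ has closed range and a finite dimensional kernel of smooth functions. The same holds for $P-\lambda E$.

Let $w$ be a null solution for $t<T$, and convolve it in $t$ with $\chi\in\calD((0,1))$. The result is again a null solution for $t<T$. On each compact time interval it is a smooth function of $t$ with values in some $H^s$. Repeated use of $P\partial_t^jw=E\partial_t^{j+1}w$ then shows that it is smooth in $(x,t)$. Letting $\chi$ tend to the Dirac measure, we see that {\em if there is a nonzero null solution, then there is a smooth one.}

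A function $f$ on $\mR$ is {\em Gevrey of order $s$} if $\sup|f^{(j)}|\leq C^{j+1}(j!)^s$ for all $j$. For $s>1$, every interval supports a nonnegative such function with integral $1$. We also use the following standard fact, which is \cite[Lemma~4.1.1]{Paz} applied to $g(a-\cdot)$.

\begin{lemma}\label{lem_laplace}
Let $g$ be continuous on $[0,T]$ and let $0<a\leq T$. If $\int_0^Te^{-rt}g(t)\,dt=O(e^{-ar})$ as $r\to+\infty$, then $g=0$ on $[0,a]$.
\end{lemma}

\section{Proof of Theorem~\ref{thm_positive}}

The idea is that ellipticity bounds the growth in $\lambda$ of the relevant holomorphic functions by $\exp(C|\lambda|^{d/m})$, and this competes with the factor $e^{-\lambda T}$ coming from the Laplace transform.

Let $\Pi$ be the orthogonal projection of $L^2$ onto $\ker P$. Choose a bounded $P^+:L^2\to H^m$ with $P^+P=I-\Pi$, and put $K=P^+E$. Since $K$ maps $L^2$ boundedly into $H^m$, its singular values as an operator on $L^2$ satisfy
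\begin{equation}\label{eq_sing}
s_j(K)\leq Cj^{-m/d}.
\end{equation}
For a trace class operator $Y$ we have, by \cite[\S IV.1 and Theorem~V.5.1]{GK},
\begin{equation}\label{eq_carleman}
|\det(I-Y)|\leq\prod_j(1+s_j(Y)),\qquad \|\det(I-Y)\,(I-Y)^{-1}\|\leq\prod_j(1+s_j(Y)),
\end{equation}
the second inequality whenever the inverse exists. Note also that the substitution $w\mapsto e^{-\lambda_0t}w$ replaces $P$ by $P-\lambda_0E$.

\begin{proof}[Proof of Theorem~\ref{thm_positive}]
{\bf (2) $\Rightarrow$ (1$'$) for $d<m$, and (2) $\Rightarrow$ (1) for $d=m$}: We may assume that $0$ is not an eigenvalue, so that $\Pi=0$. Let $w$ be a smooth null solution defined beyond time $T>0$. Then $w=K\partial_tw$, and an integration by parts gives
$$
(I-\lambda K)F(\lambda)=e^{-\lambda T}Kw(T),\qquad\text{where }F(\lambda):=\int_0^Te^{-\lambda t}w(t)\,dt.
$$
For $r\geq1$, split the singular value expansion of $K$ as $K_1+K_2$, where $K_1$ contains the singular values larger than $1/(6r)$. By \eqref{eq_sing}, $K_1$ has rank at most $Cr^{d/m}$. For $|\lambda|\leq3r$ we have $\|\lambda K_2\|\leq1/2$ and
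$$
I-\lambda K=(I-\lambda K_2)(I-Y(\lambda)),\qquad Y(\lambda):=\lambda(I-\lambda K_2)^{-1}K_1 .
$$
Moreover,
$$
\sum_j\log\big(1+s_j(Y(\lambda))\big)\leq\int_0^{Cr^{d/m}}\log(1+Crs^{-m/d})\,ds= C_1r^{d/m},
$$
where $C_1$ depends only on $K$.

Fix $h\in L^2$, and put $\phi(\lambda)=\langle F(\lambda),h\rangle$ and $\Phi(\lambda)=C_1r^{d/m}-\log|\det(I-Y(\lambda))|$. By \eqref{eq_carleman}, on the disc $|\lambda|<3r$ we have $\Phi\geq0$ and
$$
\log|\phi(\lambda)|\leq C_2-T\,\mathrm{Re}\,\lambda+\Phi(\lambda),
$$
with $C_2$ independent of $r$. The function $\Phi$ is superharmonic and $\Phi(0)=C_1r^{d/m}$. So its mean over this disc is at most $C_1r^{d/m}$, and its mean over the disc $|\lambda-2r|<r$ is at most $9C_1r^{d/m}$. As $\log|\phi|$ is subharmonic,
$$
\log|\phi(2r)|\leq C_2-2Tr+9C_1r^{d/m}\qquad(r\geq1).
$$
We now apply Lemma~\ref{lem_laplace} to $\langle w(\cdot),h\rangle$, for every $h$. If $d<m$, it gives $w=0$ on $[0,T)$, which proves (1$'$). If $d=m$ and $T>9C_1/2$, it gives $w=0$ on $[0,T-9C_1/2]$. For a solution defined for all times we let $T\to\infty$ and obtain (1).

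\medskip

\noindent{\bf (1) $\Rightarrow$ (2) for $d<m$}: Suppose that every $\lambda$ is an eigenvalue. We may assume that $\dim\ker(P-\lambda E)$ is smallest at $\lambda=0$. If $Pv=\lambda Ev$, then $(I-\lambda K)v=\Pi v$. Thus for small $\lambda$,
$$
\ker(P-\lambda E)\subset(I-\lambda K)^{-1}\ker P,
$$
and equality holds by minimality of the dimension. By \eqref{eq_sing}, $K$ is of trace class. Take $v_0\in\ker P\setminus\{0\}$ and set
$$
v(\lambda)=\det(I-\lambda K)\,(I-\lambda K)^{-1}v_0=\sum_{j\geq0}v_j\lambda^j .
$$
By \eqref{eq_sing} and \eqref{eq_carleman}, this is an entire $L^2$-valued function with $\|v(\lambda)\|\leq C\exp(C|\lambda|^{d/m})$. Cauchy's estimates give $\|v_j\|\leq C^{j+1}(j!)^{-m/d}$. Since $(P-\lambda E)v(\lambda)=0$ near $0$, we have $Pv_{j+1}=Ev_j$.

Let $f$ be Gevrey of order $s\in(1,m/d)$, supported in $[0,1]$, with integral $1$. The series $w=\sum_jf^{(j)}(t)v_j$ converges in $C^\infty(\mR;L^2)$ to a null solution, and $\int w\,dt=v_0\neq0$. Hence (1) fails.
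\end{proof}

\begin{example}[Diffusion with a periodic capacity]
Let $E$ be any smooth complex function on $\mT^d$; it may vanish or change sign. The number $0$ is not an eigenvalue of $E(x)\partial_tw=\Delta w-w$. So this equation is autonomous if $d\leq2$.

On the other hand, every $\lambda$ is an eigenvalue of $e^{ix}\partial_tw=-\partial_x^2w$ on the circle, with eigenfunction $\sum_{j\geq0}\lambda^je^{ijx}/(j!)^2$. Accordingly, there are null solutions $\sum_{j\geq0}f^{(j)}(t)e^{ijx}/(j!)^2$, where $f$ is Gevrey of order $3/2$ and vanishes for $t<0$. These periodic versions of Tychonoff's solution are detected by the test (2), unlike those of the next section. \hfill$\Diamond$
\end{example}

\section{Proof of Theorem~\ref{thm_examples}}

Throughout this section $2\leq m\leq d$, and
$$
k=2d,\qquad N=km,\qquad \theta=\tfrac12\big(2^{1/(d+1)},2^{2/(d+1)},\dots,2^{d/(d+1)}\big).
$$
Thus $N$ is even and $N\geq2d+4$. For $n\in\mZ^d$ put $\nu_n=|n-\theta|>0$ and $a_n=\nu_n^N$. The differential operator $A=\big(\sum_j(D_j-\theta_j)^2\big)^{N/2}$ multiplies $e^{in\cdot x}$ by $a_n$. Given real analytic functions $b,c:\mT^d\to\mC$, we consider the auxiliary system
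\begin{equation}\label{eq_aux}
(\partial_t^k-A)u=b\,y,\qquad-\Delta y=c\,u
\end{equation}
for two scalar functions $u$, $y$, and its stationary version
\begin{equation}\label{eq_stat}
(z-A)u=b\,y,\qquad-\Delta y=c\,u\qquad(z\in\mC).
\end{equation}

We first describe the plan. In \eqref{eq_aux}, the spatial mean of $y$ acts as an input, and the second equation forces the output $\int cu\,dx$ to vanish. We shall choose $b$ and $c$ so that the transfer function from input to output has no zeros, while the impulse response vanishes. The first property excludes exponential solutions, and the second leaves the input free. The modes grow like $\exp(t\nu_n^m)$ and the couplings decay like $\exp(-\kappa\nu_n^d)$, which is the source of the condition $d>m$. A change of unknown involving $\partial_t^{1/m}$ converts \eqref{eq_aux} into an equation $\partial_tw=Pw$ on the same torus. We begin with this last step.

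\subsection{Reduction to the auxiliary system}

For $0<T\leq\infty$, let $\calG_T$ consist of the smooth functions $g$ on $\mT^d\times(-\infty,T)$ that vanish for $t\leq0$ and have the following property: for each $T'<T$ and each $\alpha$ there is a $C$ with
$$
|\partial_x^\alpha\partial_t^lg(x,t)|\leq C^{l+1}(l!)^{3/2}\qquad(x\in\mT^d,\ t\leq T',\ l\geq0).
$$
We use the same symbol for vector valued functions.

\begin{lemma}\label{lem_reduction}
For all real analytic $b$ and $c$ there is a square elliptic system $P$ on $\mT^d$, of order $m$ and Fredholm index zero, with real analytic coefficients, such that:
\begin{enumerate}
\item[(i)] $\lambda$ is an eigenvalue of $P$ if and only if \eqref{eq_stat} with $z=\lambda^k$ has a nonzero distributional solution;
\item[(ii)] for each $T\in(0,\infty]$, the equation $\partial_tw=Pw$ has a nonzero solution in $\calG_T$ if and only if \eqref{eq_aux} has one.
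\end{enumerate}
\end{lemma}

\begin{proof}
Choose Hermitian matrices $\sigma_1,\dots,\sigma_d$ with $\sigma_j^2=I$ that anticommute in pairs. Put $Q_0=\sum_j\sigma_jD_j$ and $Q=\sum_j\sigma_j(D_j-\theta_j)$. Then $Q_0^2=-\Delta$ and $Q^N=A$, acting componentwise. With $\omega=e^{2\pi i/N}$ and a parameter $\mu$, consider the following system for $U=(u^1,\dots,u^N,y^1,y^2)$:
\begin{equation}\label{eq_chain}
\begin{aligned}
\mu u^j&=\omega^jQu^j+u^{j+1}\quad(1\leq j<N),&\qquad 0&=Q_0y^1-y^2,\\
\mu u^N&=\omega^NQu^N+b\,y^1,&0&=Q_0y^2-c\,u^1 .
\end{aligned}
\end{equation}
Since $\prod_{j=1}^N(\mu-\omega^jQ)=\mu^N-A$, the map $U\mapsto(u^1,y^1)$ is a bijection from the solutions of \eqref{eq_chain} onto the pairs that solve \eqref{eq_stat} componentwise, with $z=\mu^N$.

Write \eqref{eq_chain} as $\mu E_0U=LU$. Here $E_0=\mathrm{diag}(I,\dots,I,0,0)$ and $L=\sum_{j=1}^dL_jD_j+L_0(x)$, where $L_0$ is real analytic and
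$$
L_j=\mathrm{diag}(\omega\sigma_j,\dots,\omega^N\sigma_j,\sigma_j,\sigma_j)\qquad(1\leq j\leq d).
$$
The operator $L$ is elliptic. Its index is zero, since it is square and its principal part has constant coefficients. Let $\varphi=2e^{ix_1}$. As $L_1$ is unitary and $\|E_0\|=1$, the matrix $J=E_0+\varphi L_1$ is invertible at every point. Define
$$
B=J^{-1}L,\qquad P=B^m .
$$
Then $P$ is elliptic of order $m$, has index zero, and has real analytic coefficients. Because $D_1\varphi=\varphi$, we have $Le^{\mu\varphi}=e^{\mu\varphi}(L+\mu\varphi L_1)$, that is,
\begin{equation}\label{eq_gauge}
J(B-\mu)\,e^{\mu\varphi}=e^{\mu\varphi}(L-\mu E_0).
\end{equation}
Now $P-\lambda$ is a product of $m$ commuting factors $B-\mu$ with $\mu^m=\lambda$, and each such $\mu$ satisfies $\mu^N=\lambda^k$. A product of commuting linear maps is injective if and only if each factor is. This proves (i).

For (ii) we use the Riemann--Liouville derivative of order $1/m$,
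$$
(\Lambda g)(x,t)=\frac1{\Gamma(1-1/m)}\int_{-\infty}^t(t-s)^{-1/m}\,\partial_sg(x,s)\,ds\qquad(g\in\calG_T).
$$
It maps $\calG_T$ into itself, and it commutes with $\partial_t$, with the $D_j$ and with multiplication by smooth functions of $x$. By the semigroup law for fractional integrals, $\Lambda^j$ is $\partial_t^{\lceil j/m\rceil}$ followed by the fractional integral of order $\lceil j/m\rceil-j/m$. In particular $\Lambda^m=\partial_t$. Since $m\geq2$, we have $(l+\lceil j/m\rceil)!\leq C^{l+j}\,l!\,(j!)^{1/2}$. Hence, for $g\in\calG_T$, $T'<T$ and each $\alpha$,
$$
|\partial_x^\alpha\partial_t^l\Lambda^jg|\leq C^{l+j+1}(l!)^{3/2}(j!)^{3/4}\qquad(t\leq T',\ j,l\geq0).
$$
Also $|\partial_x^\alpha\varphi^j|\leq(1+j)^{|\alpha|}2^j$. So for $\zeta\in\mC$ the series
$$
e^{\zeta\Lambda\varphi}g:=\sum_{j\geq0}\frac{(\zeta\varphi)^j}{j!}\Lambda^jg
$$
converges with all its derivatives, and its sum lies in $\calG_T$. The double series for $e^{-\zeta\Lambda\varphi}e^{\zeta\Lambda\varphi}g$ converges absolutely by the same bounds, and sums to $g$. Thus $e^{\zeta\Lambda\varphi}$ is a bijection of $\calG_T$.

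Termwise differentiation shows that \eqref{eq_gauge} holds on $\calG_T$ with $\mu=\zeta\Lambda$. The elimination in \eqref{eq_chain} is also valid for this $\mu$, and $\mu^N=\partial_t^k$ when $\zeta^m=1$. Therefore each of the commuting factors in
$$
P-\partial_t=\prod_{\zeta^m=1}(B-\zeta\Lambda)
$$
is injective on $\calG_T$ if and only if \eqref{eq_aux} has no nonzero solution in $\calG_T$. This proves (ii).
\end{proof}

\subsection{An entire function}

Let $n\neq n'$. The number
$$
\nu_n^2-\nu_{n'}^2=|n|^2-|n'|^2-2\theta\cdot(n-n')
$$
is a nonzero algebraic integer in the field $\mathbb Q(2^{1/(d+1)})$, which has degree $d+1$. Its images under the other $d$ embeddings of the field differ from it by $O(|n-n'|)$, and its norm has modulus at least $1$. So its modulus is at least $C^{-1}|n-n'|^{-d}$. With $\nu=\max(\nu_n,\nu_{n'})\geq|n-n'|/2$, we get
\begin{equation}\label{eq_sep}
|\nu_n-\nu_{n'}|\geq C^{-1}\nu^{-d-1},\qquad|a_n-a_{n'}|\geq\nu^{N-1}|\nu_n-\nu_{n'}|\geq C^{-1}\nu^{d+1}.
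\end{equation}
In particular,
$$
\rho:=\sup_n\sum_{n'\neq n}|a_n-a_{n'}|^{-1}<\infty .
$$

Call $R$ a {\em midpoint} if it lies halfway between two consecutive terms of the increasing arrangement of the $\nu_n$. Call $R$ {\em admissible} if it is a midpoint or one of the $\nu_n$. If $R$ is large and admissible, then \eqref{eq_sep} gives $|\nu_n-R|\geq C^{-1}R^{-d-1}$ whenever $\nu_n\neq R$.

For $2\leq l\leq d$, let $Z_l=\mZ^l\times\{0\}\subset\mZ^d$, and let $V_l$ be the volume of the unit ball in $\mR^l$. Comparing lattice points with volumes gives
\begin{equation}\label{eq_count}
\#\{n\in Z_l:\nu_n\leq R\}=V_lR^l+O(R^{l-1})\qquad(R\to\infty).
\end{equation}
So an interval of length $1$ in $[0,2R]$ contains $\nu_n$ for at most $CR^{l-1}$ points $n\in Z_l$. We group the points according to the integer part $j$ of $|\nu_n-R|$, and use $\sum_{1\leq j\leq\eta R}\log(R/j)\leq\eta R\log(e/\eta)$. For $0<\eta\leq1/2$ and large admissible $R$, this yields
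\begin{equation}\label{eq_shell}
\sum_{\substack{n\in Z_l\\0<|\nu_n-R|\leq\eta R}}\log\frac R{|\nu_n-R|}\leq CR^{l-1}\log R+C\eta\log(e/\eta)\,R^l,
\end{equation}
with $C$ independent of $\eta$ and $R$.

For a complex sequence $\delta\in\ell^\infty(\mZ^d)$ with $\|\delta\|_\infty<1/(4\rho)$, put
$$
\tilde a_n=a_n+\delta_n,\qquad G_\delta(z)=\prod_{n\in\mZ^d}\frac{\tilde a_n-z}{a_n},\qquad r_n(\delta)=\frac1{G_\delta'(\tilde a_n)} .
$$
The product converges since $N>d$. Its zeros $\tilde a_n$ are distinct, because $|a_n-a_{n'}|\geq1/\rho$.

\begin{lemma}\label{lem_G}
The functions $r_n$ are holomorphic on the ball $\|\delta\|_\infty<1/(4\rho)$. There are $\kappa,C>0$, independent of $n$ and $\delta$, such that
\begin{equation}\label{eq_rn}
0<|r_n(\delta)|\leq Ce^{-2\kappa\nu_n^d}.
\end{equation}
Moreover, for $z$ different from all the $\tilde a_n$, and for $j=0,1,2,\dots$,
\begin{equation}\label{eq_fractions}
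\sum_n\frac{r_n(\delta)}{z-\tilde a_n}=\frac1{G_\delta(z)},\qquad\sum_nr_n(\delta)\,\tilde a_n^{\,j}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g(\xi)=\log\big|1-|\xi|^{-N}\big|$, which is integrable on $\mR^d$. As $N/d=2m>2$,
$$
\int_{\mR^d}g=V_d\int_0^\infty\log|1-s^{-2m}|\,ds>V_d\int_0^\infty\log|1-s^{-2}|\,ds=0 .
$$
For admissible $R$, set
$$
\Sigma(R)=\sum_{\nu_n\neq R}\log\Big|1-\frac{R^N}{a_n}\Big|=\sum_{\nu_n\neq R}g\Big(\frac{n-\theta}R\Big).
$$
Fix $\eta\in(0,1/2]$. The terms with $|\nu_n-R|>\eta R$, divided by $R^d$, form a Riemann sum. Since $g$ is positive near $0$ and is $O(|\xi|^{-N})$ at infinity, the lower limit of this sum as $R\to\infty$ is at least the integral of $g$ over $\big||\xi|-1\big|>\eta$. For each remaining term,
$$
\Big|1-\frac{R^N}{a_n}\Big|\geq\Big|1-\frac R{\nu_n}\Big|\geq\frac{|\nu_n-R|}{2R}\geq\Big(\frac{|\nu_n-R|}R\Big)^2 .
$$
By \eqref{eq_shell} with $l=d$, these terms add up to at least $-C\eta\log(e/\eta)R^d-o(R^d)$. Letting $\eta\to0$, we obtain $\liminf R^{-d}\Sigma(R)\geq\int g>0$. So there is a $\kappa>0$ with $\Sigma(R)\geq3\kappa R^d$ for all large admissible $R$.

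Since $\Sigma(\nu_n)=\log|a_nG_0'(a_n)|$, the bound \eqref{eq_rn} holds for $\delta=0$. In general,
$$
\frac{G_\delta'(\tilde a_n)}{G_0'(a_n)}=\prod_{n'\neq n}\Big(1+\frac{\delta_{n'}-\delta_n}{a_{n'}-a_n}\Big),\qquad\sum_{n'\neq n}\Big|\frac{\delta_{n'}-\delta_n}{a_{n'}-a_n}\Big|\leq\frac12 .
$$
This product converges uniformly in $\delta$ and has modulus at least $1/2$. This proves \eqref{eq_rn} and the holomorphy of $r_n$.

Let $R$ be a large midpoint and $|z|=R^N$. Then $|G_0(z)|\geq|G_0(R^N)|\geq e^{3\kappa R^d}$. Also
$$
|a_n-z|\geq|a_n-R^N|\geq C^{-1}\max(\nu_n,R)^{d+1},
$$
so $G_\delta(z)/G_0(z)=\prod_n(1+\delta_n/(a_n-z))$ tends to $1$ uniformly on these circles as $R\to\infty$. Hence the integrals of $1/((\zeta-z)G_\delta(\zeta))$, for fixed $z$, and of $\zeta^j/G_\delta(\zeta)$ over $|\zeta|=R^N$ tend to zero. The residue theorem gives \eqref{eq_fractions}.
\end{proof}

\subsection{Choice of the coefficients}

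Let $\Omega$ be the operator that multiplies $e^{in\cdot x}$ by $|n|^{-2}$ for $n\neq0$ and annihilates the constants. The equation $-\Delta y=cu$ holds if and only if
\begin{equation}\label{eq_poisson}
(cu)_0=0\quad\text{and}\quad y=f+\Omega(cu)\ \text{ with $f$ independent of $x$},
\end{equation}
where $(cu)_0$ is the mean of $cu$. Eliminating $y$ therefore replaces $A$ by $A+b\,\Omega\,c$. So the eigenvalues and eigenvectors to which $b$ and $c$ have to be adapted depend on $b$ and $c$ themselves. The next lemma resolves this circularity. Put
$$
\gamma_n=e^{-\kappa\nu_n^d},\qquad\beta_n(\delta)=r_n(\delta)/\gamma_n .
$$

\begin{lemma}\label{lem_fixed}
There exist $\varepsilon>0$, real analytic functions $b$ and $c$, a sequence $\delta$ with $\|\delta\|_\infty<1/(4\rho)$, and a linear map $W$ that is an isomorphism of every $H^s$, such that for all $v\in\calD'(\mT^d)$,
\begin{equation}\label{eq_similar}
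(A+b\,\Omega\,c)Wv=W(A+\delta)v,\qquad b=\varepsilon W\beta(\delta),\qquad(c\,Wv)_0=\varepsilon\sum_n\gamma_nv_n .
\end{equation}
Here $\delta$ acts as the multiplier $(v_n)\mapsto(\delta_nv_n)$.
\end{lemma}

\begin{proof}
Let $X$ be the Banach space of functions $h$ with $\|h\|=\sum_ne^{|n|}|h_n|<\infty$. Its elements are real analytic. Let $\calM$ be the Banach algebra of matrices $Y=(Y_{nn'})_{n,n'\in\mZ^d}$ with
$$
\|Y\|=\sum_{j\in\mZ^d}e^{|j|}\sup_n|Y_{n+j,n}|<\infty .
$$
Transposition is an isometry of $\calM$. A matrix $Y\in\calM$ is a sum of weighted shifts, so it acts on $X$ with norm at most $\|Y\|$ and on $H^s$ with norm at most $C_s\|Y\|$. Bounded diagonal matrices, such as $\Omega$ and $\delta$, belong to $\calM$. So does multiplication by $h\in X$, with norm $\|h\|$.

For $Y\in\calM$, let $\mathrm{diag}\,Y\in\ell^\infty$ be its diagonal. Let $\calT Y$ have zero diagonal and entries $Y_{nn'}/(a_n-a_{n'})$ for $n\neq n'$. Then $\|\calT Y\|\leq\rho\|Y\|$.

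Since $d\geq2$, we have $\gamma\in X$. By \eqref{eq_rn}, $|\beta_n(\delta)|\leq C\gamma_n$. So $\delta\mapsto\beta(\delta)\in X$ is a uniform limit of holomorphic maps, and is holomorphic.

We look for $(S,\delta,b,\check c)\in\calM\times\ell^\infty\times X\times X$. With $c(x)=\check c(-x)$ and $Y=b\,\Omega\,c\in\calM$, the equations are
\begin{equation}\label{eq_fixed}
\begin{aligned}
S&=\calT\big(S\delta-Y(I+S)\big),&\qquad\delta&=\mathrm{diag}\big(Y(I+S)\big),\\
b&=\varepsilon(I+S)\beta(\delta),&\check c&=\varepsilon\gamma-S^\top\check c .
\end{aligned}
\end{equation}
The right hand sides are holomorphic in $(\varepsilon,S,\delta,b,\check c)$ near the origin. At the origin they vanish, and so do their derivatives with respect to $(S,\delta,b,\check c)$. By the implicit function theorem, for small $\varepsilon>0$ there is a solution with $\|S\|<1$ and $\|\delta\|_\infty<1/(4\rho)$. Then $W=I+S$ is invertible in $\calM$, hence on each $H^s$.

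As $S$ has zero diagonal, the first line of \eqref{eq_fixed} says, entry by entry, that
$$
AS-SA=\delta+S\delta-Y(I+S).
$$
This is the first identity in \eqref{eq_similar} for trigonometric polynomials $v$, and it extends to distributions by continuity. The second identity is part of \eqref{eq_fixed}. Finally $W^\top\check c=\varepsilon\gamma$, so
$$
(c\,Wv)_0=\sum_n\check c_n(Wv)_n=\sum_n(W^\top\check c)_nv_n=\varepsilon\sum_n\gamma_nv_n.\qedhere
$$
\end{proof}

\subsection{The two examples}

\begin{proof}[Proof of Theorem~\ref{thm_examples}]
{\bf (a)}: Take $b$, $c$ from Lemma~\ref{lem_fixed}, and let $P_1$ be the operator given by Lemma~\ref{lem_reduction}. We write $r_n$, $\beta_n$ for $r_n(\delta)$, $\beta_n(\delta)$. Put $u=Wv$. By \eqref{eq_poisson} and \eqref{eq_similar}, the system \eqref{eq_stat} holds if and only if $y=f+\Omega(cu)$ for some $f\in\mC$ and
\begin{equation}\label{eq_modal}
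(z-\tilde a_n)v_n=\varepsilon\beta_nf\quad(n\in\mZ^d),\qquad\sum_n\gamma_nv_n=0 .
\end{equation}

Suppose first that $z$ is none of the $\tilde a_n$. By \eqref{eq_fractions},
$$
0=\sum_n\gamma_nv_n=\varepsilon f\sum_n\frac{r_n}{z-\tilde a_n}=\frac{\varepsilon f}{G_\delta(z)},
$$
so $f=0$ and $v=0$. Suppose next that $z=\tilde a_n$. Then $f=0$ because $\beta_n\neq0$. It follows that $v_{n'}=0$ for $n'\neq n$, and the last equation in \eqref{eq_modal} gives $v_n=0$. Thus \eqref{eq_stat} never has a nonzero solution, and $P_1$ has no eigenvalue. Since $P_1-\lambda:H^m\to L^2$ has index zero, it is invertible for every $\lambda$.

Now let $T_*=\infty$ if $d>m$, and $T_*=\kappa$ if $d=m$. Let $f\neq0$ be Gevrey of order $3/2$ with compact support in $(0,T_*)$. For $t\geq0$ define
$$
h_n(t)=\sum_{j\geq0}\frac{\tilde a_n^{\,j}\,t^{kj+k-1}}{(kj+k-1)!},\qquad v_n(t)=\varepsilon\beta_n\int_0^th_n(s)f(t-s)\,ds,
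$$
and set $v_n=0$ for $t<0$. Then $(\partial_t^k-\tilde a_n)v_n=\varepsilon\beta_nf$. The moduli of the terms of $h_n(t)$ add up to at most $t^{k-1}\exp(t|\tilde a_n|^{1/k})$, and $|\tilde a_n|^{1/k}\leq\nu_n^m+C$. Time derivatives of $v_n$ fall on $f$. Hence, for each $T\in(0,T_*)$,
$$
|v_n^{(l)}(t)|\leq C^{l+1}(l!)^{3/2}\exp\big(T\nu_n^m-\kappa\nu_n^d\big)\qquad(t\leq T,\ l\geq0,\ n\in\mZ^d).
$$
The last factor decays faster than any power of $|n|$. As $W$ and $\Omega c$ are bounded on every $H^s$, the functions $v$, $u=Wv$ and $y=f+\Omega(cu)$ belong to $\calG_{T_*}$.

For $0\leq t<T_*$, the double series $\sum_nr_nh_n(t)$ converges absolutely by \eqref{eq_rn}. Summing over $n$ first and using \eqref{eq_fractions}, we see that it is zero. Therefore
$$
\sum_n\gamma_nv_n(t)=\varepsilon\int_0^t\Big(\sum_nr_nh_n(s)\Big)f(t-s)\,ds=0 .
$$
So \eqref{eq_modal} holds with $\partial_t^k$ in place of $z$, which means that $(u,y)$ solves \eqref{eq_aux}. This solution is nonzero, since the mean of $y$ is $f$. By Lemma~\ref{lem_reduction}(ii), the equation $\partial_tw=P_1w$ has a nonzero solution in $\calG_{T_*}$.

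If $d>m$, the behaviour is thus not autonomous. Suppose that it is controllable. Translate a nonzero null solution in time so that it is nonzero on $t<0$, and join it to the zero trajectory. This gives a nonzero $w\in\fB$ with compact support in $t$. Its Laplace transform in $t$ satisfies $(P_1-\lambda)\widehat w(\lambda)=0$ for all $\lambda$. Hence $\widehat w=0$ and $w=0$, a contradiction.

\medskip

\noindent{\bf (b)}: Let $P_2$ be the operator of Lemma~\ref{lem_reduction} for the real analytic functions
$$
b=\sum_ne^{-\nu_n}e^{in\cdot x},\qquad c=0 .
$$
If $z=a_n$, then $(u,y)=(e^{in\cdot x},0)$ solves \eqref{eq_stat}. For all other $z$, the pair $((z-A)^{-1}b,1)$ does. So every complex number is an eigenvalue of $P_2$.

Suppose that the behaviour is not locally autonomous. By Subsection~\ref{sub_conv} there is a nonzero smooth null solution on $t<T_0$, for some $T_0>0$. Convolving it in $t$ with an approximate identity that is Gevrey of order $3/2$ and supported in $(0,1)$, we get a nonzero solution in $\calG_{T_0}$. By Lemma~\ref{lem_reduction}(ii), \eqref{eq_aux} has a nonzero solution $(u,y)$ in $\calG_{T_0}$. As $\Delta y=0$, we have $y=f(t)$ and
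\begin{equation}\label{eq_driven}
u_n^{(k)}-a_nu_n=e^{-\nu_n}f\qquad(n\in\mZ^d).
\end{equation}
The $u_n$ vanish for as long as $f$ does. So $f\neq0$, and after a translation in time we may assume that $0=\inf\operatorname{supp}f$ and that the solution is defined beyond some time $T>0$.

Put $\psi(\zeta)=\int_0^T\exp(-\zeta^mt)f(t)\,dt$. This entire function is bounded in the sector $|\arg\zeta|\leq\pi/(2m)$. Multiply \eqref{eq_driven} by $\exp(-\nu_n^mt)$ and integrate by parts over $[0,T]$. Since $a_n=(\nu_n^m)^k$, only the boundary terms at $T$ remain:
$$
e^{-\nu_n}\psi(\nu_n)=e^{-T\nu_n^m}\sum_{j=0}^{k-1}\nu_n^{m(k-1-j)}u_n^{(j)}(T).
$$
The numbers $u_n^{(j)}(T)$ here are bounded and $m\geq2$, so
\begin{equation}\label{eq_small}
|\psi(\nu_n)|\leq Ce^{-T\nu_n^m/2}.
\end{equation}

We extend this decay to the positive axis by interpolation. Fix $\eta\in(0,1/6)$ with $4\eta<\sin(\pi/(2m))$. For large real $R$, let $I_R=\{n\in Z_m:|\nu_n-R|\leq\eta R\}$; the set $Z_m$ is defined because $m\leq d$. By \eqref{eq_count}, $\#I_R\geq\eta V_mR^m$. Hermite's interpolation formula, with the distinct nodes $\nu_n$, $n\in I_R$, reads
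$$
\psi(R)=\sum_{n\in I_R}\psi(\nu_n)\,\ell_n+\frac1{2\pi i}\int_{|\zeta-R|=4\eta R}\frac{\psi(\zeta)}{\zeta-R}\prod_{n\in I_R}\frac{R-\nu_n}{\zeta-\nu_n}\,d\zeta,
\qquad\ell_n=\prod_{n'\in I_R\setminus\{n\}}\frac{R-\nu_{n'}}{\nu_n-\nu_{n'}} .
$$
The circle lies in the sector, and on it each factor $(R-\nu_n)/(\zeta-\nu_n)$ has modulus at most $1/3$. So the integral is $O(3^{-\#I_R})$. For $n,n'\in I_R$ we have $|R-\nu_{n'}|\leq\nu_n$ and $|\nu_n-\nu_{n'}|\leq3\eta\nu_n$. Applying \eqref{eq_shell} with $l=m$, and with $\nu_n$ and $3\eta$ in place of $R$ and $\eta$, we get
$$
\log|\ell_n|\leq C\nu_n^{m-1}\log\nu_n+C\eta\log(e/\eta)\,\nu_n^m\leq T\nu_n^m/4,
$$
provided that $\eta$ was chosen small enough and $R$ is large. Together with \eqref{eq_small} and $\#I_R=O(R^m)$, this shows that $\psi(R)=O(e^{-aR^m})$ for some $a\in(0,T]$. By Lemma~\ref{lem_laplace}, $f=0$ on $[0,a]$. This contradicts $0=\inf\operatorname{supp}f$.
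\end{proof}

\begin{example}
If $d>m\geq2$, then each of the two extreme spectra is compatible with both autonomy and its failure. Theorem~\ref{thm_examples} supplies two of the four combinations.

For the third, take $b=c=0$ in Lemma~\ref{lem_reduction}. Then $(0,1)$ solves \eqref{eq_stat} for all $z$, and $(0,f(t))$ solves \eqref{eq_aux} for all $f$. So every $\lambda$ is an eigenvalue and the behaviour is not autonomous.

For the fourth, repeat the proof of Lemma~\ref{lem_reduction} with $L=Q$ and $E_0=0$. Since $Q$ is injective, the operator $P=(\varphi^{-1}\sigma_1Q)^m$ has no eigenvalue, and $\partial_tw=Pw$ has no nonzero solution in $\calG_\infty$. By the smoothing argument in part (b), its behaviour is autonomous.

Thus for $d>m\geq2$ no condition on the set of eigenvalues can characterize autonomy. \hfill$\Diamond$
\end{example}

\begin{remark}
Two questions remain open here. Our operators are matrices, and we do not know whether $P_1$ can be taken scalar. Also, the functions $b$ and $c$ in part (a) come from an implicit function theorem in an infinite dimensional space. We do not know whether (2) implies (1) in every dimension for elliptic systems whose coefficients are trigonometric polynomials.
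\end{remark}

\end{document}
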